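# A SHORT PROOF OF THE CORRECTED OPTIMALITY CONDITIONS FOR BUDGET ALLOCATION UNDER INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the allocation of a simulation budget for selecting the design with the best worst-case mean, with finitely many input scenarios and independent normal outputs. Gao, Xiao, Zhou, and Chen state that three balance conditions suffice to asymptotically maximize an approximate probability of correct selection. That statement is false in general, so we prove a corrected one. The asymptotically optimal allocation is unique, satisfies the three conditions, and is characterized by a single inequality imposed on subsets of scenarios. The proof consists of one perturbation and one comparison, and uses no multipliers, convexity or duality. We also show that, for allocations supported on the relevant scenarios, the original statement holds exactly when each design has one scenario or all non-best designs have the same worst-case mean.

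## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation to identify the best of finitely many designs. Optimal computing budget allocation (OCBA) divides a fixed budget so as to make the probability of correct selection (PCS) large (Chen et al. 2000). Glynn and Juneja (2004) gave this goal a precise asymptotic meaning, namely maximizing the exponential rate at which the error probability decays.

When the input distribution is uncertain, Fan et al. (2013) proposed ranking the designs by their worst mean over a finite set of scenarios. Gao et al. (2016) brought this model into the OCBA framework through a Bonferroni bound on PCS, denoted APCS. Their main result, Theorem 2 of that paper, asserts that three balance conditions imply asymptotic optimality. Its derivation uses the Karush-Kuhn-Tucker (KKT) conditions and is deferred to a companion paper (Gao et al. 2017). Wan et al. (2024) obtained a simpler rule by changing the bound, and hence the optimization problem.

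The rate problem for APCS has the same form as that for selecting a top subset of alternatives, where the analogous balance conditions are known to be necessary but not sufficient (Zhang et al. 2021, Shi et al. 2023, You et al. 2023). The closest work to ours is You et al. (2023). For one-parameter exponential families, they prove that the optimum is unique and characterize it by KKT conditions with one dual variable per comparison. They also discuss finer balance conditions on subgroups of alternatives. Qin and You (2025) extend the dual approach to other selection problems.

The theorem of Gao et al. (2016) cannot be proved as printed, because it fails on a small case of their own first test configuration. We instead prove an equivalence that retains their three conditions and supplies what they lack, and we identify all instances on which their implication is valid. Uniqueness, necessity and the possibility of insufficiency all have precedents in the work above. Our contribution is the short proof and the exact classification of instances. The KKT route needs concavity of the rates, a constraint qualification and a multiplier theorem, with uniqueness argued separately. Here one derivative gives necessity, and one chain of inequalities gives both sufficiency and uniqueness. Our condition is modeled on those of Hall (1935) and Gale (1957), and our perturbation is akin to raising the prices of an overdemanded set in an auction (Demange et al. 1986). None of their theorems is needed in the proofs.

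Section 2 sets up the problem and reduces it to the maximization of a rate. Section 3 proves the corrected theorem and the classification. Section 4 works out a counterexample, and Section 5 concludes.

## 2 PROBLEM SETTING

There are $k\ge2$ designs with $m\ge1$ scenarios each. Scenario $u=(i,j)$ produces normal outputs with mean $J_u$ and variance $\sigma_u^2>0$, and all outputs are independent. As in Gao et al. (2016), each design $i$ has a unique worst-case scenario $r_i=\arg\max_j J_{i,j}$, and a unique design $t$ minimizes $J_{i,r_i}$. Put

$$S_1=\{(t,j):1\le j\le m\},\qquad S_2=\{(l,r_l):l\ne t\},\qquad S=S_1\cup S_2 .$$

Every mean in $S_1$ is smaller than every mean in $S_2$. A *pair* $\{u,v\}$ consists of one member of each set, so there are $M=m(k-1)$ pairs.

An *allocation* is a nonnegative vector $\alpha$, indexed by all $km$ scenarios, whose entries sum to one. Scenario $u$ receives $\alpha_uT$ of the $T$ replications, with integrality ignored as usual. For any nonnegative vector $\alpha$, define

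$$I_{uv}(\alpha)=\frac{(J_u-J_v)^2}{2(\sigma_u^2/\alpha_u+\sigma_v^2/\alpha_v)},\qquad R(\alpha)=\min_{\text{pairs }\{u,v\}}I_{uv}(\alpha), \tag{1}$$

with $I_{uv}=0$ if $\alpha_u\alpha_v=0$. These functions are continuous and homogeneous of degree one. When $\alpha_u$ and $\alpha_v$ are positive, $I_{uv}$ is strictly increasing in both.

Let $\Psi(z)=\Phi(-\sqrt{2z})$, where $\Phi$ is the standard normal distribution function. The sample means of a pair are wrongly ordered with probability $\Psi(TI_{uv}(\alpha))$. If a member is unsampled, we use the limiting value $1/2$. The problem of Gao et al. (2016) is therefore to maximize, over all allocations,

$$APCS=1-E_T(\alpha),\qquad E_T(\alpha)=\sum_{\text{pairs }\{u,v\}}\Psi\big(TI_{uv}(\alpha)\big). \tag{2}$$

By compactness, problem (2) has a solution for each $T$, and $R$ attains a maximum $R^*>0$ over allocations. The following standard reduction connects the two.

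**Theorem 1** For each allocation $\alpha$, $-T^{-1}\log E_T(\alpha)\to R(\alpha)$ as $T\to\infty$. If $\alpha^T$ solves (2) with budget $T$, then $R(\alpha^T)\ge R^*-(\log M)/T$.

*Proof.* Since $\Psi$ is decreasing, $\Psi(TR(\alpha))\le E_T(\alpha)\le M\Psi(TR(\alpha))$. A change of variable gives $\Psi(z)=\int_z^\infty e^{-y}(4\pi y)^{-1/2}\,dy$. Hence $z^{-1}\log\Psi(z)\to-1$ as $z\to\infty$, which together with $\Psi(0)=1/2$ proves the first claim. The integral also gives $\Psi(z+s)\le e^{-s}\Psi(z)$ for $z,s\ge0$. Comparing $\alpha^T$ with a maximizer of $R$, we obtain

$$\Psi(TR(\alpha^T))\le E_T(\alpha^T)\le M\Psi(TR^*)\le Me^{-T(R^*-R(\alpha^T))}\,\Psi(TR(\alpha^T)).$$

This proves the second claim. ∎

Accordingly, an allocation is *asymptotically optimal* if it maximizes $R$. Theorem 2 below shows that this is the same as being the limit of the exact solutions of (2).

## 3 THE ASYMPTOTICALLY OPTIMAL ALLOCATION

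Call an allocation *focused* if it is positive on $S$ and zero elsewhere. These are the allocations that Gao et al. (2016) recommend. For $A\subseteq S$, write

$$w_\alpha(A)=\sum_{u\in A}\frac{\alpha_u^2}{\sigma_u^2}.$$

The three conditions of Gao et al. (2016), with their original numbers, are

$$w_\alpha(S_1)=w_\alpha(S_2), \tag{3}$$

$$\min_{v\in S_2}I_{uv}(\alpha)\ \text{ is the same for all }u\in S_1, \tag{4}$$

$$\min_{u\in S_1}I_{uv}(\alpha)\ \text{ is the same for all }v\in S_2. \tag{5}$$

A pair is *critical* for $\alpha$ if $I_{uv}(\alpha)=R(\alpha)$. The common value in (4) or (5) can only be $R(\alpha)$. Thus (4) and (5) together say that every scenario in $S$ lies in a critical pair. Let $N_\alpha(A)$ be the set of scenarios that form a critical pair with some member of $A$.

**Theorem 2** There is exactly one asymptotically optimal allocation $\alpha^*$. It is focused, and any solutions $\alpha^T$ of (2) converge to it as $T\to\infty$. A focused allocation $\alpha$ equals $\alpha^*$ if and only if

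$$w_\alpha(A)\le w_\alpha\big(N_\alpha(A)\big)\qquad\text{for every }A\subseteq S. \tag{6}$$

Condition (6) implies (3)–(5). In particular, $\alpha^*$ satisfies (3)–(5).

*Proof.* *Step 1: every maximizer $\alpha$ of $R$ is focused and satisfies (6).* By homogeneity, a nonnegative vector with rate at least $R^*$ has total at least one. Since $R^*>0$, the vector $\alpha$ is positive on $S$. Deleting its entries outside $S$ preserves its rate, so those entries are zero.

Fix $A\subseteq S$ and let $N=N_\alpha(A)$. For small $s\ge0$, define $\alpha(s)$ to be zero outside $S$ and

$$\frac{\sigma_u^2}{\alpha_u(s)}=\frac{\sigma_u^2}{\alpha_u}+s\big(\mathbf 1_A(u)-\mathbf 1_N(u)\big),\qquad u\in S.$$

Whenever one member of a critical pair is in $A$, the other is in $N$. So the denominator in (1) does not increase for any critical pair. The remaining pairs keep rates above $R^*$ for small $s$, by continuity. Thus $R(\alpha(s))\ge R^*$, and $\sum_u\alpha_u(s)\ge1=\sum_u\alpha_u(0)$. The derivative of this sum at $s=0$, which is $w_\alpha(N)-w_\alpha(A)$, is therefore nonnegative.

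*Step 2: at most one focused allocation satisfies (6).* Suppose that $\alpha$ and $\beta$ both do. Rescaling affects neither the critical pairs nor (6), so $a=\alpha/R(\alpha)$ and $b=\beta/R(\beta)$ satisfy (6) and have rate one. Let

$$A=\{u\in S:a_u>b_u\},\qquad B=\{u\in S:b_u>a_u\}.$$

If $\{u,v\}$ is critical for $a$ and $u\in A$, then $v\in B$, since otherwise $I_{uv}(b)<I_{uv}(a)=1$. Hence $N_a(A)\subseteq B$, and by symmetry $N_b(B)\subseteq A$. Applying (6) to $a$ and to $b$ gives

$$w_a(A)\le w_a(B)\le w_b(B)\le w_b(A)\le w_a(A).$$

The second inequality is strict unless $B$ is empty, and the fourth is strict unless $A$ is empty. So both sets are empty and $a=b$. As $\alpha$ and $\beta$ each sum to one, $\alpha=\beta$.

*Step 3: conclusion.* A maximizer exists, so Steps 1 and 2 prove its uniqueness and the characterization (6). By Theorem 1, every limit point of $\alpha^T$ maximizes $R$, so $\alpha^T\to\alpha^*$. Applying (6) to singletons puts every scenario of $S$ in a critical pair, which is (4) and (5). Applying it to $S_1$ and to $S_2$ gives (3). ∎

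Condition (6) has a direct meaning. The quantity $w_\alpha(A)$ is the marginal budget released by letting the sample means in $A$ become noisier. The quantity $w_\alpha(N_\alpha(A))$ is the marginal cost of compensating through their critical partners. An allocation is optimal when no such exchange saves budget, whereas (3) tests only the exchange between all of $S_1$ and all of $S_2$.

To connect this with earlier work, note that by the supply-demand theorem of Gale (1957), (6) holds exactly when the critical pairs can be given nonnegative weights that sum to $\alpha_u^2/\sigma_u^2$ at each $u\in S$. Up to positive factors, these weights are the KKT multipliers. The proof above never has to produce them.

We next determine when the original three conditions are enough.

**Theorem 3** If $m=1$, or if all scenarios in $S_2$ have the same mean (as when $k=2$), then every focused allocation satisfying (3)–(5) is asymptotically optimal. In every other instance, infinitely many focused allocations satisfy (3)–(5) and are not asymptotically optimal.

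*Proof.* Throughout, $u\in S_1$, $v\in S_2$ and $c_{uv}=(J_v-J_u)^2$.

Let $\alpha$ be focused and satisfy (3)–(5). We claim that in the two special cases every pair is critical. For $m=1$ this is (5). If the means in $S_2$ coincide, then $z_u=c_{uv}/(2R(\alpha))-\sigma_u^2/\alpha_u$ does not depend on $v$. We have $\sigma_v^2/\alpha_v\le z_u$, with equality exactly for critical pairs. By (5), each $\sigma_v^2/\alpha_v$ equals $\min_u z_u$. By (4), each $z_u$ then equals that same number, which proves the claim.

It follows that, for nonempty $A$, the set $N_\alpha(A)$ is $S_2$, $S_1$ or $S$, according as $A$ lies in $S_1$, lies in $S_2$ or meets both. So (3) implies (6), and Theorem 2 applies.

Now suppose that neither special case holds. Let $p=(t,r_t)$, let $Q$ be the set of scenarios with the smallest mean in $S_2$, and fix $q\in Q$. Both $S_1\setminus\{p\}$ and $S_2\setminus Q$ are nonempty. For $0<\eta<c_{pq}$ and $0<s<c_{pq}-\eta$, set

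$$x_p=s,\qquad x_v=\begin{cases}c_{pq}-\eta-s,&v\in Q,\\ c_{pv}-s,&v\notin Q,\end{cases}\qquad x_u=c_{uq}-x_q\quad(u\ne p).$$

These numbers are positive because $c_{pq}$ is the smallest of the $c_{uv}$. Substitution gives

$$c_{uv}-x_u-x_v=\begin{cases}\eta,&u=p,\ v\in Q,\\ 2(J_p-J_u)(J_v-J_q)-\eta,&u\ne p,\ v\notin Q,\\ 0,&\text{otherwise.}\end{cases}$$

For all sufficiently small $\eta$, regardless of $s$, the first two expressions are positive. Let $\gamma$ have entry $\sigma_y^2/x_y$ at each $y\in S$, and zero elsewhere. Then $R(\gamma)=1/2$ and the critical pairs are those in the last case. They cover $S$, so (4) and (5) hold.

The continuous function $w_\gamma(S_1)-w_\gamma(S_2)$ tends to $+\infty$ as $s\downarrow0$, and to $-\infty$ as $s\uparrow c_{pq}-\eta$. Some $s$ therefore gives (3). Normalizing $\gamma$ yields a focused allocation that satisfies (3)–(5) and has $I_{pq}/R=c_{pq}/(c_{pq}-\eta)$. Different values of $\eta$ thus give different allocations, and at most one of them is $\alpha^*$. ∎

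For $m=1$ there is no input uncertainty, and Theorems 2 and 3 recover the optimality conditions of Glynn and Juneja (2004) for normal outputs.

## 4 A NUMERICAL EXAMPLE

Take the constant-variance configuration of Gao et al. (2016), in which $J_{i,j}=i+j-1$ and $\sigma_{i,j}^2=25$, with $k=3$ and $m=2$. Then $S_1=\{(1,1),(1,2)\}$ has means $1,2$, and $S_2=\{(2,2),(3,2)\}$ has means $3,4$. For $0<\varepsilon\le1/16$, consider the focused allocation

$$\alpha_{1,2}=\alpha_{2,2}=\tfrac12-\varepsilon,\qquad \alpha_{1,1}=\alpha_{3,2}=\varepsilon .$$

Condition (3) holds by symmetry. The pairs whose means differ by $1$, $2$ and $3$ have the respective rates

$$\frac{1-2\varepsilon}{200},\qquad \frac{2\varepsilon(1-2\varepsilon)}{25},\qquad \frac{9\varepsilon}{100}.$$

The middle value is the minimum throughout this range, and the two pairs with difference $2$ cover $S$. So (4) and (5) hold as well. Nevertheless, the rate tends to zero with $\varepsilon$.

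Condition (6) separates these allocations. For $\varepsilon<1/16$ it fails at $A=\{(1,2)\}$, whose only critical partner is $(3,2)$. At $\varepsilon=1/16$ the pair with difference $1$ also becomes critical, and (6) holds. Table 1 compares three members of the family with equal allocation.

Table 1: Decay rate of $1-APCS$, computed from (1).

| Allocation | Satisfies (3)–(5) | Asymptotically optimal | $10^3R$ |
|---|---|---|---|
| $\varepsilon=1/16$ | yes | yes | 4.375 |
| $\varepsilon=1/32$ | yes | no | 2.344 |
| $\varepsilon=1/100$ | yes | no | 0.784 |
| Equal over all six scenarios | no | no | 1.667 |

A solution of (3)–(5) can therefore be worse than equal allocation. By Theorem 3, the three conditions also have non-optimal solutions in all eighteen instances tested by Gao et al. (2016). This concerns the conditions only, and does not contradict the performance reported for their sequential procedure.

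## 5 CONCLUSIONS

For worst-case selection with independent normal outputs, the balance conditions of Gao et al. (2016) are necessary for asymptotically maximizing APCS. Among focused allocations, they are sufficient exactly when there is one scenario per design or the non-best designs have equal worst-case means. The subset inequality (6) is necessary and sufficient in every instance, and its proof needs only one derivative and a comparison of two allocations. Like the original theorem, these results concern static allocations and the bound APCS. They make no claim about the exact PCS or about sequential implementations.
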